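# Doubly Logarithmic Private Continual Counting under Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error for releasing the running sums of a scalar stream under $(\varepsilon,\delta)$-differential privacy when records are assigned to steps at random. With $n$ steps and $k$ expected participations per record, the smallest mean squared error of any mechanism acting on the batch sums is of order
$$\frac{k^2}{\varepsilon^2}\log^2\min\{n,\log(\varepsilon/\delta)\}+\log\log n .$$
For constant $k,\varepsilon$ and $\delta=n^{-c}$, this is $(\log\log n)^2$. In this regime the best published bound with amplification is $O(\log^2n\log\log n)$, and Gaussian noise of any covariance has error $\Omega(\log n)$. The optimum is attained by an online procedure that hides each record among random decoy jumps. The procedure allows adaptive contributions, covers pure privacy, and extends to streams in random order. The lower bound combines a count of fixed points with a bound on the number of plausible locations of a change-point in arbitrary noise.

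## 1 Introduction

Releasing the running sums of a sensitive stream, known as continual counting, is a basic subroutine of private online learning and private gradient methods [3, 7, 16]. Each record adds a bounded amount to the sum, and the released path must not reveal it. When the time of this contribution is known, the binary tree mechanism [3, 7] has mean squared error $O(\varepsilon^{-2}\log^3n)$ under pure privacy. For small constant privacy parameters, every mechanism has mean squared error $\Omega(\log^2n)$ [15]. The expected maximum error is $\Omega(\log^{3/2}n)$, by a result of Bairaktari and Larsen; see [14] for this and later lower bounds.

In learning, however, batches are usually sampled, so the time of a contribution is hidden. Choquette-Choo, Ganesh, Steinke and Thakurta [4] showed that this amplifies the privacy of correlated noise. Their analysis of the non-adaptive Gaussian tree under shuffling gives mean squared error $O(\varepsilon^{-2}\log n\,\log(1/\delta)\log\log(1/\delta))$. Later work computes or numerically optimizes amplified guarantees for other Gaussian mechanisms [5, 6, 18]. These results leave open how small the error can be once sampling is taken into account. We know of no published lower bound for this problem that grows with $n$.

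In this paper we answer the question for scalar streams, up to absolute constants, jointly in $n$, $k$, $\varepsilon$ and $\delta$. Sampling replaces the horizon $n$ in the rate $\log^2n$ by $\min\{n,\log(\varepsilon/\delta)\}$. Beyond that, the horizon costs only an additive $\log\log n$, and this cost cannot be avoided. For $\delta=n^{-c}$ the resulting error is exponentially smaller than that of any Gaussian matrix mechanism. The same procedure counts $n$ randomly ordered bits with expected maximum error $O(\varepsilon^{-1}(\log\log n)^{3/2})$ for such $\delta$.

Several ingredients have precedents. Haar noise was introduced in [20]. Hiding a record among dummy messages is a standard idea in the shuffle model [1, 9, 11]. Our likelihood ratio is an average over an unknown change-point, as in Shiryaev's detection statistic [19]. The lower bound starts from a reduction to data-independent noise in the manner of [2] and from the packing inequality of [13]. It uses the Hilbert kernel, the classical tool for lower bounds on triangular truncation [17]. The new steps are the layered privacy analysis, the count of fixed points behind Theorem 3, and the counting inequality in Lemma 4.

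Section 2 states the problem and Section 3 describes the procedure. Section 4 gives its privacy and error guarantees, and Section 5 shows that it is optimal. Section 6 works out special cases, and Section 7 discusses vector contributions. The proofs are in the appendices.

## 2 Assumptions and formulation

There are $n$ steps and a finite data set of records. At step $t$ each record has a contribution $g_t\in[-1,1]$, which may depend on the outputs before step $t$. Let $B_t\in\{0,1\}$ indicate whether the record is in the $t$th batch. Records are sampled independently of each other, by one of two schemes.

- *Poisson sampling:* the $B_t$ are independent with mean $p=k/n$.
- *Random allocation* [5, 10]: $B_t=1$ at exactly one uniformly random step. Here we put $k=1$ and $p=1/n$.

The mechanism receives the sum $x_t$ of the contributions in batch $t$. It then outputs an estimate $y_t$ of $(Ax)_t=x_1+\dots+x_t$.

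Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is *$(\varepsilon,\delta)$-private* if adding one record to any data set gives $(\varepsilon,\delta)$-close laws of $y$. The probability includes the sampling. Accuracy is measured by
$$\mathrm{MSE}=\sup_{x\in\mathbb R^n}\max_t\mathbb E\,(y_t-(Ax)_t)^2,\qquad \mathrm{MaxErr}=\sup_{x\in\mathbb R^n}\mathbb E\max_t|y_t-(Ax)_t|.$$

Throughout we assume
$$n\ge16,\qquad 1\le k\le n/2,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon/100 .$$
The *effective horizon* is
$$n_*=\min\{n,\log(\varepsilon/\delta)\},$$
with $n_*=n$ if $\delta=0$. Logarithms are natural unless marked. The letters $c,C$ and asymptotic notation refer to absolute constants.

Let $a_t$ be the unit step at time $t$, so that $a_t(s)=\mathbb I\{s\ge t\}$. If a mechanism adds a noise path $Z$ to $Ax$, an observer who knows the other records' part of the stream faces the change-point test
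$$H_0:\ Y=Z,\qquad\quad H_1:\ Y=Y_g:=Z+\sum_tB_tg_ta_t. \tag{1}$$
Our goal is to make this test hard with as little noise as possible.

**Remark 1 (What the mechanism sees).** As with the matrix mechanisms in [4, 5], the input is the stream of batch sums, and the accuracy guarantee holds for every stream. The lower bounds apply to all such mechanisms, including biased and data-dependent ones. They use large data sets, and they do not cover algorithms that inspect individual records inside a batch.

## 3 Release procedure

Let $2^H$ be the least power of two that is at least $n$, and pad the stream with zeros. Split the steps into $2^j$ consecutive intervals of equal length, called the *level-$j$ intervals*.

On $\{1,\dots,2^r\}$ the Haar vectors $\psi$ form an orthogonal basis. They are the all-ones vector and, for each dyadic interval with at least two points, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. *Haar noise* with coefficient density $\varphi$ is $\sum_\psi\xi_\psi\psi/\|\psi\|^2$, where the $\xi_\psi$ are independent with density $\varphi$. We use three facts:

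- Its density at $z$ is proportional to $\prod_\psi\varphi(\langle\psi,z\rangle)$.
- Each coordinate lies in the support of $r+1$ Haar vectors.
- Each of its prefix sums combines at most $r+1$ coefficients, with weights in $[-1,1]$.

Set
$$\alpha=\frac{\varepsilon}{6k},\qquad\beta=\frac{\delta}{10k},\qquad\lambda=\log\frac\alpha\beta\in[1,\infty],\qquad K=8(H+1)^2,$$
$$j_0=\min\{H,\lceil2\log_2(2\lambda)\rceil\},\qquad j_1=\min\{H,\ j_0+\lceil3\log_2(16K/\alpha)\rceil\}.$$
The procedure has three layers with independent noise. The noisy sum of an interval is released at the last step of that interval.

**Coarse layer.** Draw Haar noise on $2^{j_0}$ coordinates with coefficient density proportional to $1/\cosh(u/\sigma)$, where $\sigma=10\sqrt{j_0+1}/\alpha$. Release the sum over the $i$th level-$j_0$ interval plus the $i$th noise coordinate.

**Middle layer.** For $j_0<j\le j_1$, release the sum over each level-$j$ interval plus independent Laplace noise of scale $1/\theta_j$, where
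$$\theta_j=\min\Big\{\frac1{10},\ \frac{\alpha}{200}\,2^{(j-j_0)/6}\Big\}.$$

**Fine layer.** This layer is present only if $j_1<H$. Independently on each level-$j_1$ interval, do the following.

1. Draw Haar noise with $\mathcal N(0,(H+1)^{-3})$ coefficients.
2. Draw $D$ with $\mathbb P\{D=i\}=2^{-i-1}$ for $i\ge0$.
3. Add $D$ independent *decoys* to the noise. A decoy adds a uniform value from $[-2,2]$ to one uniformly chosen coordinate.
4. At each step $t$, release $x_t$ plus the corresponding noise coordinate.

To compute $y_t$, split $\{1,\dots,t\}$ into complete level-$j_0$ intervals, at most one interval from each middle level, and an initial part of one level-$j_1$ interval. Add the corresponding releases. We call this the *decoy procedure*.

**Remark 2 (Role of the layers).** The fine layer nearly reveals the time and size of a jump, but about one interval in $K$ holds a decoy that looks the same. Decoys do not accumulate in the error, since each is dropped when its interval ends. The middle layer keeps the observer from telling the true interval from those with matching decoys. This needs about $\log K\asymp\log\log n$ levels of constant variance. The coarse layer handles the levels that have too few intervals for concentration to hold with probability $1-\delta$.

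## 4 Theoretical properties of the release procedure

**Privacy.** Let $e_i$ denote a coordinate vector. The coarse and fine layers satisfy the following bounds at every point $z$.

**Lemma 1 (Coarse layer).** *Let $f$ be the density of the coarse noise, and let $\rho_i(g)=f(z-ge_i)/f(z)$. Then $\rho_i(g)\le e^{(j_0+1)/10}$ for $|g|\le1$, and*
$$2^{-j_0}\sum_i\sup_{|g|\le1}|\rho_i(g)-1|\le\alpha/5 .$$

**Lemma 2 (Fine layer).** *The density $f$ of the fine noise on a level-$j_1$ interval, of length $\ell$, is positive, and*
$$\frac1\ell\sum_{t=1}^{\ell}\sup_{|g|\le1}f(z-ge_t)\le Kf(z).$$

Combining them with a martingale argument hides one jump at a uniformly random time.

**Theorem 1 (One random change-point).** *For $t\le2^H$, let $x_t\in\mathbb R$ and $g_t\in[-1,1]$ be measurable functions of the releases before step $t$. Let $Q$ be the law of all releases on the stream $x$. Let $P$ be their law when $g_\tau$ is added to $x_\tau$, for an independent uniform $\tau\in\{1,\dots,2^H\}$. Then $P$ and $Q$ are $(\alpha,\beta)$-close.*

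**Error.** Both sampling schemes reduce to Theorem 1, which gives the upper bound.

**Theorem 2 (Privacy and error).** *Under either sampling scheme, the decoy procedure is $(\varepsilon,\delta)$-private, and*
$$\mathrm{MSE}\le C\Big(\frac{k^2}{\varepsilon^2}\log^2n_*+\log\log n\Big),\qquad \mathrm{MaxErr}\le C\Big(\frac k\varepsilon\log^{3/2}n_*+\log\log n\Big).$$

## 5 Optimality

**Optimality criterion.** We prove the lower bounds for a larger class of mechanisms and a weaker measure of error. The mechanism $\mathcal M$ may read the whole stream before answering. It need only be private for contributions that do not depend on its outputs. Its error is
$$V_0=\sup_{x\in\mathbb R^n}\frac1n\,\mathbb E\|\mathcal M(x)-Ax\|^2\le\mathrm{MSE}.$$

**Reduction to additive noise.** Every such mechanism yields a hard instance of the test (1).

**Lemma 3.** *For every $\eta>0$ there is a random vector $Z$, independent of $B$, such that $\frac1n\mathbb E\|Z\|^2\le V_0+\eta$ and*
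$$\mathbb P\{Y_g\in E\}\le e^\varepsilon\,\mathbb P\{Z\in E\}+\delta+\eta \tag{2}$$
*for all $g\in[0,1]^n$ and all Borel sets $E$.*

**The cost of small $\delta$.** Inequality (2) remains useful when summed over $2^M$ choices of $g$, as long as $M\le\log(\varepsilon/\delta)$. In effect, the observer may choose the record's contribution on each of $M$ blocks after seeing the noise. This removes the benefit of sampling at the resolution of those blocks.

**Theorem 3.** *Under either sampling scheme, $V_0\ge c\,(k/\varepsilon)^2\log^2n_*$.*

**The cost of the horizon.** If the time of a jump is known, its size can be estimated to within $O(\sqrt{V_0}/\log n)$. Hiding every possible size therefore requires many plausible locations. We show that noise of mean square $V_0$ leaves only $e^{O(V_0+1)}$ of them, whatever its distribution.

The key step is deterministic. Let $\mathcal A$ be any set of integer pairs $(j,u)$ with $j\ge0$. We read $(j,u)\in\mathcal A$ as evidence of a jump near $u$ at scale $2^j$. An integer $t$ *misses* scale $j$ if no $(j,u)\in\mathcal A$ has $|u-t|<2^j$. Define
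$$\pi_j(t)=\mathbb I\{t\text{ misses scale }j\}+\sum_{i=0}^j4^{i-j}\,\mathbb I\{\exists\,(i,u)\in\mathcal A:\ 2^i\le|u-t|\le17\cdot2^j\}$$
and $S_J(t)=\sum_{0\le j<J}\pi_j(t)$. A candidate location thus pays for missing evidence and for nearby evidence that it does not explain.

**Lemma 4 (Few plausible change-points).** *For every $\mathcal A$, every $J\ge0$ and every interval $W$ of at most $8\cdot2^J$ integers,*
$$\sum_{t\in W}e^{-3S_J(t)}\le12 .$$

The bound does not grow with the number of scales, and this yields the second lower bound.

**Theorem 4.** *Under either sampling scheme, $V_0\ge c\log\log n$.*

Theorems 2, 3 and 4 together give the main result.

**Theorem 5 (Optimality of the decoy procedure).** *Under the assumptions of Section 2 and either sampling scheme, the infimum of $\mathrm{MSE}$ over all $(\varepsilon,\delta)$-private mechanisms is*
$$\Theta\Big(\frac{k^2}{\varepsilon^2}\log^2\min\{n,\log(\varepsilon/\delta)\}+\log\log n\Big).$$

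## 6 Examples

**Three privacy regimes.** The table shows the mean squared error for $k=1$ and constant $\varepsilon$. The bound from [4] is for shuffling. Corollary 1 shows that our upper bounds also hold for a shuffled stream with one record per step.

| $\delta$ | Binary tree, no sampling | Amplified Gaussian tree [4] | Optimum (Theorem 5) |
|---|---|---|---|
| constant | $O(\log^2n)$ | $O(\log n)$ | $\Theta(\log\log n)$ |
| $n^{-c}$ | $O(\log^3n)$ | $O(\log^2n\log\log n)$ | $\Theta((\log\log n)^2)$ |
| $0$ | $O(\log^3n)$ | not applicable | $\Theta(\log^2n)$ |

**Comparison with Gaussian noise.** No choice of covariance closes the gap in the second row. Suppose the error at step $n$ is data-independent Gaussian noise with standard deviation $s$. A record with $g\equiv1$ raises the last sum by at least $1$ with probability at least $1/2$.

Let $\bar\Phi$ be the standard normal tail. Choose $u$ with $\bar\Phi(u)=\delta$, and put $v=\min\{u,1/s\}$. Privacy gives $\bar\Phi(u-v)\le2(e+1)\delta$, while $\bar\Phi(u-v)\ge\delta e^{uv-v^2/2}\ge\delta e^{uv/2}$. Hence $uv<5$. Since $u^2>5$, we get $s^2\ge u^2/25\ge c\log(1/\delta)$.

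**Streams in random order.** The upper bound also applies to the classical counting problem when the order of arrival is random.

**Corollary 1.** *Let $n$ numbers in $[0,1]$ arrive one per step in uniformly random order. Call two data sets adjacent if they differ in one number. There is an online $(\varepsilon,\delta)$-private mechanism that satisfies both error bounds of Theorem 2 with $k=1$.*

## 7 Discussion: vector contributions

For contributions in $[-1,1]^d$, use independent Haar and Laplace noise in each coordinate, and multiply the coarse and middle scales by $d$. Draw the decoy values from $[-2,2]^d$, and take $K=2(4(H+1)^2)^d$. Then Lemma 1 holds by convexity, and Lemma 2 holds by applying (3) in each coordinate. The proof of Theorem 1 is unchanged. The mean squared error per coordinate is
$$O\big(d^2(k/\varepsilon)^2\log^2n_*+d^3\log\log n\big).$$
The lower bounds apply to a single coordinate, so Theorem 5 gives the optimal order in every fixed dimension.

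This extension does not improve on Gaussian noise in the high dimensions of model training, and we have not optimized the constants. We do not claim that the bound on $\mathrm{MaxErr}$ or the bounds in Corollary 1 are tight.

## Appendix A. Proofs for privacy and error

### Proof of Lemma 1

Let $U(u)=\log\cosh(u/\sigma)$, so that $|U'|\le1/\sigma$ and $0\le U''\le1/\sigma^2$. Put $\xi_\psi=\langle\psi,z\rangle$ and $a=\sqrt{j_0+1}/\sigma=\alpha/10$. Then
$$\log\rho_i(g)=\sum_\psi\big[U(\xi_\psi)-U(\xi_\psi-g\psi_i)\big].$$
At most $j_0+1$ terms are nonzero, and each is at most $1/\sigma\le1/10$. This proves the first claim.

Let $M_i=\sum_\psi U'(\xi_\psi)\psi_i$. Taylor's theorem gives $gM_i-a^2/2\le\log\rho_i(g)\le gM_i$. Hence
$$|\rho_i(g)-1|\le(|M_i|+a^2/2)\,e^{|M_i|}.$$

Keep $z$ fixed, draw $i$ uniformly, and reveal the dyadic intervals containing $i$ from the largest to the smallest. Then $M_i$ is a constant of size at most $1/\sigma$ plus a martingale with $j_0$ increments of size at most $1/\sigma$. Therefore $\mathbb EM_i^2\le a^2$ and $\mathbb Ee^{2|M_i|}\le2e^{2a+2a^2}$. By Cauchy–Schwarz and $a\le1/10$, the average in the lemma is at most $(a+a^2/2)\sqrt2\,e^{a+a^2}\le2a=\alpha/5$. ∎

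### Proof of Lemma 2

Let $f_i$ be the density given $D=i$, and put $r=(H+1)^2$. The function $-\log f_0$ is quadratic. Its second derivative along $e_t$ is $(1+\log_2\ell)(H+1)^3\le r^2$. So for $|u|\le1/r$,
$$\tfrac12\big[f_0(z-(g+u)e_t)+f_0(z-(g-u)e_t)\big]\ge e^{-1/2}f_0(z-ge_t).$$
Integrating over $|u|\le1/r$ gives, for $|g|\le1$,
$$f_0(z-ge_t)\le4r\cdot\frac14\int_{-2}^2f_0(z-we_t)\,dw. \tag{3}$$

Each $f_i$ is a mixture of translates of $f_0$, so it is positive and satisfies (3) too. Averaging the right side over $t$ amounts to adding one decoy. Thus
$$\frac1\ell\sum_t\sup_{|g|\le1}f_i(z-ge_t)\le4r\,f_{i+1}(z).$$
Multiply by $2^{-i-1}$ and sum over $i$. The right side sums to at most $8rf(z)=Kf(z)$. ∎

### Proof of Theorem 1

*The likelihood ratio.* The contribution of $x$ to each release is a function of earlier releases. Subtracting it is an invertible transformation of the transcript, and it is the same under $P$ and $Q$. We may therefore assume $x=0$. Under $Q$ the transcript is then the noise vector $z$, with a positive density $F$.

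Let $u_t$ be the $0/1$ vector marking the releases that involve $x_t$. None of them is made before step $t$, and $g_t$ depends only on releases before step $t$. By Fubini's theorem, the transcript given $\tau=t$ has density $F(z-g_t(z)u_t)$. The layers and middle levels are independent, so
$$\Lambda:=\frac{dP}{dQ}=2^{-H}\sum_t\ \prod_{j=j_0}^{j_1+1}\rho_{j,t}.$$
Here $\rho_{j_0,t}$ is the density ratio of the coarse layer, and $\rho_{j,t}$ for $j_0<j\le j_1$ is that of middle level $j$. The factor $\rho_{j_1+1,t}$ is the ratio of the fine layer, or $1$ if that layer is absent. Each ratio depends only on $g_t$ and on the noise of its own layer or level.

Put $w_{j,t}=\prod_{j_0\le i<j}\rho_{i,t}$. Telescoping gives
$$\Lambda-1=\sum_{j=j_0}^{j_1+1}\Delta_j,\qquad\Delta_j=2^{-H}\sum_tw_{j,t}(\rho_{j,t}-1).$$
Lemma 1 gives $|\Delta_{j_0}|\le\alpha/5$ everywhere. If $j_0=H$, there are no other terms and $e^{-\alpha}\le\Lambda\le e^\alpha$, which proves the theorem. This includes the case $\delta=0$.

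Now assume $j_0<H$, so that $2^{-j_0/3}\le0.63/\sqrt\lambda$. Lemma 1 and $\theta_i\le1/10$ give $w_{j,t}\le e^{j/10}$. All expectations below are under $Q$.

*Middle levels.* Fix $j_0<j\le j_1$. Condition on all noise outside level $j$, and reveal the level-$j$ noise in time order. For $t$ in a level-$j$ interval $I$, both $g_t$ and $w_{j,t}$ are known before the noise of $I$ is revealed. The ratio $\rho_{j,t}$ has conditional mean $1$, and $|\rho_{j,t}-1|\le2\theta_j$.

So $\Delta_j$ is a sum of $2^j$ martingale differences, each bounded by $2^{-j}e^{j/10}\cdot2\theta_j$. Since $e^{1/10}2^{-1/2}\le2^{-1/3}$, Hoeffding's lemma gives
$$\mathbb Ee^{u\Delta_j}\le e^{u^2s_j^2/2}\quad\text{for all }u\in\mathbb R, \tag{4}$$
with $s_j=2\theta_j2^{-j/3}$. These parameters satisfy
$$\sum_{j_0<j\le j_1}s_j\le\frac{\alpha}{100}\,2^{-j_0/3}\sum_{i\ge1}2^{-i/6}\le\frac{\alpha}{16\sqrt\lambda}.$$

*Fine layer.* Let $j=j_1+1$. If the layer is absent, put $s_j=0$. Otherwise condition on the other layers and reveal the fine noise in time order. Given the fine noise before step $t$, both $g_t$ and $w_{j,t}$ are known. The ratio $\rho_{j,t}$ has conditional mean $1$, because shifting coordinate $t$ leaves the marginal density of the earlier coordinates unchanged.

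The contributions of the $2^{j_1}$ intervals to $\Delta_j$ are therefore martingale differences. By Lemma 2, each is a difference of two numbers in $[0,\,2^{-j_1}e^{j/10}K]$. So (4) holds with
$$s_{j_1+1}=e^{1/10}K\,2^{-j_1/3}\le\frac{\alpha}{16\sqrt\lambda}.$$

*Conclusion.* By Hölder's inequality, $\Gamma=\sum_{j>j_0}\Delta_j$ satisfies (4) with parameter $s=\alpha/(8\sqrt\lambda)$. Hence
$$\mathbb E(\pm\Gamma-\alpha/4)^+\le\int_{\alpha/4}^\infty e^{-v^2/(2s^2)}dv\le\frac{\alpha}{16\lambda}e^{-2\lambda}\le\frac\beta{16}.$$
Since $e^\alpha\ge1+\alpha$ and $e^{-\alpha}\le1-\alpha/2$, every event $E$ satisfies
$$P(E)-e^\alpha Q(E)\le\mathbb E(\Lambda-e^\alpha)^+\le\mathbb E(\Gamma-\alpha/4)^+\le\beta,$$
$$Q(E)-e^\alpha P(E)\le e^\alpha\,\mathbb E(e^{-\alpha}-\Lambda)^+\le e\,\mathbb E(-\Gamma-\alpha/4)^+\le\beta.\qquad∎$$

### Proof of Theorem 2

Closeness is preserved by mixing, so we may condition on the sampling of all other records. Their batch sums then form a stream $x$ as in Theorem 1, and the argument below works for any such stream. Put $g_t=0$ for $t>n$. Let $P$ and $Q$ be the laws with and without the added record.

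*Random allocation.* Let $\omega=n/2^H>1/2$. By Theorem 1, $\omega P+(1-\omega)Q$ is $(\alpha,\beta)$-close to $Q$. Thus
$$(1-2\alpha)Q(E)-2\beta\le P(E)\le(1+4\alpha)Q(E)+2\beta .$$
With $\alpha=\varepsilon/6$ and $\beta=\delta/10$, this implies $(\varepsilon,\delta)$-closeness.

*Poisson sampling.* Let $N$ be Poisson with mean $\mu=-2^H\log(1-p)\le3k$. Draw $N$ independent uniform steps, and include the record at each step drawn at least once. This reproduces Poisson sampling.

Let $P_i$ be the law given $N=i$, so that $P_0=Q$. Condition on the first $i$ draws and absorb their contributions into $x$. The next draw adds $g_t$ at a new step and $0$ at a repeated step. By Theorem 1, $P_{i+1}$ and $P_i$ are $(\alpha,\beta)$-close. Therefore
$$e^{-i\alpha}Q(E)-i\beta\le P_i(E)\le e^{i\alpha}\big(Q(E)+i\beta\big).$$
Average over $N$, using $\mathbb Ee^{\alpha N}\le e^{2\alpha\mu}\le e^\varepsilon$, $\mathbb E[Ne^{\alpha N}]\le\mu e^{\alpha+\varepsilon}\le10k$ and $\mathbb Ee^{-\alpha N}\ge e^{-\varepsilon/2}$. This gives
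$$e^{-\varepsilon/2}Q(E)-0.3\,\delta\le P(E)\le e^\varepsilon Q(E)+\delta,$$
which proves privacy.

*Mean squared error.* The errors of the three layers are independent and centered.

- The coarse layer contributes $O((j_0+1)\sigma^2)=O((j_0+1)^2/\alpha^2)$.
- The middle layer contributes at most $\sum_j2/\theta_j^2=O(\alpha^{-2}+j_1-j_0)$.
- The fine layer contributes at most $(H+1)^{-2}+\frac43\mathbb ED\le3$.

The bound follows from $j_0+1=O(\log n_*)$ and $j_1-j_0=O(\log\log n+\log(1/\alpha))$.

*Maximum error.* If $\mathbb Ee^{\pm X_i/s}\le e^b$ for $i\le m$, then $\mathbb E\max_i|X_i|\le s(b+\log2m)$. We apply this to each part of the error.

- For the coarse layer, $s=2\sigma$ gives $O((j_0+1)^{3/2}/\alpha)$.
- For the middle levels with $\theta_j=1/10$ taken together, $s=20$ gives $O(j_1)$.
- For each other middle level, $s=2/\theta_j$ gives $O(j/\theta_j)$. These terms sum to $O((j_0+1)/\alpha)$.
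- The decoy error on an interval is at most $2D$, and $s=4$ gives $O(j_1)$.
- For the Gaussian part, $s=1/(H+1)$ gives $O(1)$.

Adding these terms proves the bound. ∎

### Proof of Corollary 1

Replace the last input by $0$, which changes the error by at most $1$. Run the procedure for random allocation with parameters $(\varepsilon/2,\delta/3)$. We use a swap, as in [8].

Let $v$ be the number in which the data sets differ. A uniform order can be generated in two stages. First order the other numbers uniformly as $u_1,\dots,u_{n-1}$ and put $v$ last. Then swap $v$ with the entry at a uniform position $\tau\le n$.

Given $u$, the processed stream is $(u_1,\dots,u_{n-1},0)$ with $g_\tau$ added at step $\tau$, where $g_t=v-u_t$ for $t<n$ and $g_n=0$. By the preceding proof, its output law is $(\varepsilon/2,\delta/3)$-close to a law that does not depend on $v$. Since $(1+e^{1/2})/3<1$, the laws for two values of $v$ are $(\varepsilon,\delta)$-close. ∎

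## Appendix B. Proofs for optimality

### Proof of Lemma 3

Let $X$ be uniform on $[-R,R]^n$. Take $N\ge R/p$ records, each contributing $X_t/(Np)$ at step $t$. Their batch sums are $XW$, where $W_t$ is the $t$th batch size divided by $Np$, and products of vectors are coordinatewise. The vector $W$ is independent of $X$ and tends to the all-ones vector in $L^2$ as $N\to\infty$.

Let $G\sim\mathcal N(0,\gamma^2I)$ be independent of everything else, and define
$$Z=\mathcal M(XW)-AX+G,\qquad Y'=\mathcal M(XW+Bg)-AX+G.$$
Privacy for each fixed $X$ gives $\mathbb P\{Y'\in E\}\le e^\varepsilon\mathbb P\{Z\in E\}+\delta$.

On the event that all $W_t\ge1/2$, put $s=Bg/W$ and $X'=X+s$. Then
$$Y'=\big[\mathcal M(X'W)-AX'\big]+\big[As+G\big].$$
Given $W$ and $B$, the two brackets are independent. The laws of $X'$ and $X$ are within $n/R$ in total variation. The laws of $As+G$ and $A(Bg)+G$ are within $\|A(s-Bg)\|/\gamma$. Hence the laws of $Y'$ and $Y_g=Z+A(Bg)$ are within $n/R+o(1)$ as $N\to\infty$, uniformly in $g$.

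Also $\frac1n\mathbb E\|Z\|^2\le V_0+\gamma^2+o(1)$. Choose $\gamma$ small, then $R$ large, and then $N$ large. ∎

### Preliminaries for Theorems 3 and 4

Take $\eta\le2^{-n}\varepsilon/100$ in Lemma 3, and write $V=V_0+\eta$ and $\delta'=\delta+\eta\le1/50$. It suffices to bound $V$ from below and then let $\eta\to0$. Under both schemes, $\mathbb P\{B_t=1\}=p$ and $\mathbb P\{B_s=1\mid B_t=1\}\le p$ for $s\ne t$.

First we show that
$$k\le80\sqrt V. \tag{5}$$
Choose $t\ge n/2$ with $\mathbb EZ_t^2\le2V$, and let $g\equiv1$. The count $\sum_{s\le t}B_s$ has mean $\mu\ge k/2$ and second moment at most $\mu+\mu^2$. By the Paley–Zygmund inequality, it is at least $k/4$ with probability at least $1/12$.

Put $\rho=\mathbb P\{|Z_t|\ge k/8\}\le128V/k^2$. Applying (2) to $\{y_t\ge k/8\}$ gives $(1-\rho)/12\le e\rho+1/50$. So $\rho\ge1/50$, and (5) follows.

Second, every finitely supported sequence $z$ and every $M\ge1$ satisfy
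$$\sum_b\Big(\sum_{i=1}^M\frac{z_{b+i}-z_{b-i}}i\Big)^2\le16\sum_bz_b^2. \tag{6}$$
This follows from Parseval's identity and the classical bound $|\sum_{i\le M}\sin(i\theta)/i|\le2$, valid for all $M$ and $\theta$ [12].

### Proof of Theorem 3

*A packing inequality.* Let $\mathcal G\subset[0,1]^n$ be finite, and let $\hat g:\mathbb R^n\to\mathcal G$ be measurable. Call $g$ *consistent* if $\hat g(Y_g)=g$, where all $Y_g$ are built from the same $Z$ and $B$. The sets $\{\hat g=g\}$ are disjoint, so summing (2) gives
$$\mathbb E\,\#\{g\in\mathcal G:\ g\text{ is consistent}\}\le e^\varepsilon+|\mathcal G|\,\delta'. \tag{7}$$

*The filters.* Let $M=\lfloor\min\{n/3,\log(\varepsilon/\delta)\}\rfloor$ and $\kappa=\sum_{i\le M}1/i$. Then $2^M\delta'\le2\varepsilon$ and $\kappa\ge\frac12\log n_*$.

Form $3M$ consecutive blocks of length $\ell=\lfloor n/(3M)\rfloor\ge n/(6M)$, and call the middle $M$ blocks *central*. Let $\bar y_b$ be the mean of $y$ on block $b$. For central $b$ define
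$$h_b(y)=\sum_{i=1}^M\frac{\bar y_{b+i}-\bar y_{b-i}}i .$$
We have $0\le h_b(a_t)\le\kappa$, with $h_b(a_t)=\kappa$ when $t$ is in block $b$. Also $\sum_th_b(a_t)=2M\ell\le n$. By (6),
$$\frac1M\sum_{b\text{ central}}\mathbb E\,h_b(Z)^2\le\frac{16nV}{M\ell}\le96V. \tag{8}$$

*A monotone map.* Put $R=2(10\sqrt V+\kappa+k)$, and draw independent thresholds $r_b$ uniformly from $[-R,R]$. Let $\mathcal G$ consist of the $2^M$ indicators of unions of central blocks. Let $\hat g(y)$ select the blocks with $h_b(y)\ge r_b$.

For a set $U$ of central blocks, define
$$f_b(U)=h_b(Z)+\sum_{t\text{ in a block of }U}B_t\,h_b(a_t),\qquad\Phi(U)=\{b:\ f_b(U)\ge r_b\}.$$
Consistent elements of $\mathcal G$ correspond exactly to fixed points of $\Phi$. The map $\Phi$ is monotone. So if $U\subseteq\Phi(U)$, the iterates of $\Phi$ increase from $U$ to a fixed point, which we denote by $\mathrm{cl}(U)$.

*A chain of fixed points.* Start with $U=\mathrm{cl}(\emptyset)$ and visit the central blocks in order. At block $b$, if $b\notin U$ and $r_b\le f_b(U\cup\{b\})$, replace $U$ by $\mathrm{cl}(U\cup\{b\})$. This is well defined because $U\cup\{b\}\subseteq\Phi(U\cup\{b\})$. Each replacement produces a strictly larger fixed point.

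Let $U^b$ be the current set on arrival at $b$ when the process is run with $r_b=+\infty$. It does not depend on $r_b$ and does not contain $b$. If $r_b>f_b(U^b)$, the actual run agrees with this run until $b$ is visited, since $\Phi$ has so far been applied only to subsets of $U^b$. Let $N_b$ be the sum of $B_t$ over block $b$. A replacement then occurs at $b$ whenever
$$f_b(U^b)<r_b\le f_b(U^b)+\kappa N_b .$$

This interval lies in $[-R,R]$ on the event
$$E_b=\Big\{|h_b(Z)|+\sum_sB_s\,h_b(a_s)\le R\Big\}.$$
Given $B_t=1$, the sum in $E_b$ has mean at most $\kappa+k$. By (8), $\mathbb E|h_b(Z)|$ averages to at most $10\sqrt V$ over central $b$. Markov's inequality shows that $\mathbb P\{E_b\mid B_t=1\}$ averages to at least $1/2$ over central $b$ and $t$ in block $b$. So the expected number of fixed points is at least
$$1+\frac{\kappa}{2R}\sum_b\mathbb E[N_b\,\mathbb I_{E_b}]\ge1+\frac\kappa{2R}\cdot\frac{pM\ell}2\ge1+\frac{\kappa k}{24R}.$$
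By (7), applied for each choice of thresholds, it is at most $1+4\varepsilon$. Hence
$$\kappa k/\varepsilon\le192\,(10\sqrt V+\kappa+k). \tag{9}$$

*Removing the lower-order terms.* The term $k$ in (9) is at most $80\sqrt V$ by (5). If $k\ge384$, then $192\kappa$ is at most half the left side, and the theorem follows. It remains to show that $\kappa\le C\sqrt V$ when $k<384$.

In this case, for any admissible number of blocks, exactly one central step is sampled with probability at least an absolute constant $c_0>0$. That step $\tau$ is then uniform among the central steps. Put $q=\lceil12/c_0\rceil$ and $M'=\lfloor M/\log_2q\rfloor$. If $M'=0$, then $\kappa$ is bounded and (5) suffices. Otherwise rebuild the blocks and filters with $M'$ in place of $M$, and let $\kappa'=\sum_{i\le M'}1/i\ge\kappa-C$.

Let $\mathcal G$ consist of the vectors that vanish off the central blocks and take one value from $\{1/q,2/q,\dots,1\}$ on each central block. Then $|\mathcal G|\le2^M$. On block $b$, let $\hat g(y)$ be the allowed value nearest to $h_b(y)/\kappa'$.

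Suppose that $\tau$ is the only sampled central step, that it lies in block $b$, and that $|h_b(Z)|<\kappa'/(2q)$. For each allowed value $v$, the vector $\hat g(Z+va_\tau)$ equals $v$ on block $b$, so it is consistent. This gives $q$ distinct consistent vectors.

If $96V\le\kappa'^2/(8q^2)$, then (8) and Chebyshev's inequality give this event probability at least $c_0/2$. Inequality (7) would then give $6\le e+2$, which is false. Hence $\kappa'\le C\sqrt V$, and (5) gives $\kappa\le C\sqrt V$. ∎

### Proof of Lemma 4

We show by induction on $J$ that the sum is at most $w_J=8\prod_{j=1}^J(1+4^{-j})$, which is less than $12$. The case $J=0$ is immediate. Assume the claim up to $J$, and let $W$ have at most $16\cdot2^J$ integers. Call $t\in W$ *cheap* if $\pi_J(t)<1$.

If no point is cheap, split $W$ into two halves. The sum for $J+1$ is then at most $2e^{-3}w_J$.

Otherwise, a cheap point does not miss scale $J$. So some $(J,u^*)\in\mathcal A$ has $u^*$ at distance less than $2^J$ from it. All of $W$ lies within $17\cdot2^J$ of $u^*$. By the definition of $\pi_J$, every cheap point $t$ therefore has $|t-u^*|<2^J$. Put
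$$W_0=\{t\in W:\ |t-u^*|<3\cdot2^J\},\qquad W_1=W\setminus W_0 .$$
Let $m\in\{0,\dots,J+1\}$ be the largest number such that every point of $W_1$ misses the $m$ scales $J-m+1,\dots,J$.

Suppose $m\le J$. Some $t'\in W_1$ does not miss scale $i=J-m$, so there is $(i,u)\in\mathcal A$ with $|u-t'|<2^i$. Every cheap $t$ satisfies $2^J<|u-t|\le17\cdot2^J$, and hence $\pi_J(t)\ge4^{-m}$. Points that are not cheap satisfy this bound too. Since a cheap point exists, $m=0$ is impossible.

Thus $m\ge1$ in all cases. Cover $W$ by $2^m$ intervals of $8\cdot2^{J+1-m}$ integers. On $W_1$ we have $S_{J+1}\ge S_{J+1-m}+m$, so the induction hypothesis gives
$$\sum_{t\in W_1}e^{-3S_{J+1}(t)}\le(2e^{-3})^mw_J\le4^{-m}w_J .$$

The interval $W_0$ has fewer than $8\cdot2^J$ integers. If $m\le J$, its sum is at most $e^{-3\cdot4^{-m}}w_J\le(1-4^{-m})w_J$, and the total is at most $w_J$. If $m=J+1$, its sum is at most $w_J$, and the total is at most $w_{J+1}$. ∎

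### Proof of Theorem 4

By (5) we may assume that $n\ge1024$ and $k\le\sqrt n$. Let $N$ be the power of two in $(n/(2k),n/k]$, so that $N\ge16$. Among $\lfloor n/N\rfloor$ disjoint windows of $N$ consecutive steps, one has $\sum_t\mathbb EZ_t^2\le2NV$. Restrict all vectors to this window, and label its steps $0,\dots,N-1$.

Let $I$ be the set of integers in $[N/4,3N/4)$, and write $|I|=8\cdot2^J$. For $v\in[3/4,1]$, let $g$ equal $v$ on $I$ and $0$ elsewhere. Since $1/4<p|I|\le1/2$, exactly one step of $I$ is sampled with probability at least $3/16$. On that event $Y_g=Z+va_\tau$, where $\tau$ is uniform on $I$ and independent of $Z$.

*Local contrasts.* For $0\le j<J$ and each multiple $u$ of $2^j$ in $(0,N)$, let $c_{j,u}(y)$ be the mean of $y$ on $[u,u+2^j)$ minus its mean on $[u-2^j,u)$. Then
$$c_{j,u}(a_t)=\big(1-|t-u|/2^j\big)^+,\qquad\sum_{j,u}2^jc_{j,u}(z)^2\le47\|z\|^2. \tag{10}$$

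The first formula is a direct computation. For the second, let $z^{(j)}$ be $z$ averaged over dyadic blocks of length $2^j$. The vectors $d_i=z^{(i)}-z^{(i+1)}$ are orthogonal, with $\sum_i\|d_i\|^2\le\|z\|^2$. The contrasts $c_{j,\cdot}(z)$ are the jumps of $z^{(j)}$, and the jumps of $d_i$ have Euclidean norm at most $2\cdot2^{-i/2}\|d_i\|$. Hence
$$2^{j/2}\|c_{j,\cdot}(z)\|\le2\sum_{i\ge j}2^{-(i-j)/2}\|d_i\|.$$
Young's inequality gives (10), since $4(1-2^{-1/2})^{-2}<47$.

*The true location has a small score.* Let $S(t;y)$ be the score $S_J(t)$ of Lemma 4 for $\mathcal A=\{(j,u):c_{j,u}(y)>1/4\}$. Take $y=Z+va_\tau$, and call $(j,u)$ *noisy* if $|c_{j,u}(Z)|\ge1/8$.

The multiple $u$ of $2^j$ nearest to $\tau$ has $v\,c_{j,u}(a_\tau)\ge3/8$. So if $\tau$ misses scale $j$, this pair $(j,u)$ is noisy. Any $(i,u)\in\mathcal A$ with $|u-\tau|\ge2^i$ is also noisy, because the step contributes nothing to its contrast. Therefore
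$$S(\tau;y)\le2\sum_{(i,u)\text{ noisy}}\ \sum_{j\ge i}4^{i-j}\,\mathbb I\{|u-\tau|\le17\cdot2^j\}.$$
Each indicator holds for at most $35\cdot2^j$ values of $\tau$. The average over $\tau\in I$ is thus at most $(280/N)\sum_{(i,u)\text{ noisy}}2^i$. By (10), there is an absolute constant $C_1$ with
$$\mathbb E\,S(\tau;Z+va_\tau)\le C_1V. \tag{11}$$

*The location determines the size.* For $t\in I$ put
$$h_t(y)=\sum_{i=1}^{N/4}\frac{y_{t+i}-y_{t-i}}i,\qquad\kappa=\sum_{i=1}^{N/4}\frac1i\ge c\log n .$$
Then $h_\tau(Z+va_\tau)=v\kappa+h_\tau(Z)$, and (6) gives $\mathbb E\,h_\tau(Z)^2\le64V$.

*The test.* Let $E_v$ be the set of $y$ for which some $t\in I$ satisfies both
$$S(t;y)\le4C_1V\qquad\text{and}\qquad|h_t(y)-v\kappa|\le16\sqrt V .$$
By (11) and Markov's inequality, each condition fails at $t=\tau$ with probability at most $1/4$. So $\mathbb P\{Y_g\in E_v\}\ge3/32$ for every $v$.

For any fixed $y$, Lemma 4 shows that at most $12e^{12C_1V}$ points $t$ satisfy the first condition. Each of them satisfies the second condition only for $v$ in an interval of length $32\sqrt V/\kappa$. Averaging (2) over uniform $v\in[3/4,1]$ now gives
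$$\frac3{32}\le e\cdot4\cdot12\,e^{12C_1V}\cdot\frac{32\sqrt V}{\kappa}+\frac1{50}.$$
Since $\sqrt V\le e^V$, it follows that $(12C_1+1)V\ge\log\log n-C$. Together with $V\ge1/6400$ from (5), this gives $V\ge c\log\log n$. ∎
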